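\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\zero}{\mathrm{zero}}
\newcommand{\FB}{\mathrm{FB}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Symplectic Extra-gradient Type Methods with a Projection Step\\ and the Exact Cost of Finding a Zero in a Convex Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tseng's splitting method ends each iteration with a projection, which steers it to a zero of $F+G$ in a prescribed convex set $C$. Its accelerated variants, including the symplectic method of Yuan and Zhang, omit this step. We ask how much acceleration remains when it is restored. Projecting the moving anchor preserves the $o(1/k^2)$ rate of the squared residual and gives weak convergence to a zero in $C$. However, no method this fast approaches $C$ at any uniform rate. Let $F$ be $L$-Lipschitz, let $F+G$ be $\rho$-comonotone with $\rho\geqslant0$, and let $R$ be the initial distance to the solutions. We prove that the optimal number of resolvent calls, of a fixed step-size at most $1/L$, for reaching residual $\eps$ within distance $\delta$ of $C$ is
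\[
(1+o(1))\,\frac{R^2}{2(1/L+2\rho)\,\eps\,(\delta+\rho\eps)}.
\]
A single-loop method attains it, and the lower bound holds for randomized methods when $C$ is a half-space. For $\rho<0$ we determine the order of the complexity, which has an additional $\delta^{-2}$ regime. For a nonexpansive mapping and an affine set $C$, the optimal residual at a point of $C$ after $N$ evaluations is exactly $R/\sqrt N$.
\end{abstract}

\section{Introduction}
Stationary points of min-max problems, equilibria of games and solutions of variational inequalities are all zeros of an operator $T=F+G$ on a real Hilbert space $\hh$. Often a zero with some further convex property is wanted, such as a bound on its cost or a set of linear equations that must hold exactly. This leads to the problem
\begin{equation}\label{eq:main}
\text{find } z\in C \text{ such that } 0\in T(z):=F(z)+G(z).
\end{equation}
In this paper $F$ is $L$-Lipschitz continuous, $G$ is maximally monotone, $T$ is $\rho$-comonotone with $\rho>-\frac1{2L}$, and $C$ is closed and convex. We assume that $Z:=C\cap\zero(T)$ is non-empty, and that the initial point satisfies $z_0\in C$ and $\dist(z_0,Z)\leqslant R$. We call $z$ an \emph{$(\eps,\delta)$-solution} if
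\[
\dist(0,T(z))\leqslant\eps\qquad\text{and}\qquad\dist(z,C)\leqslant\delta .
\]
Solving $0\in T(z)+N_C(z)$ approximately is a weaker requirement, because the normal cone may cancel a large part of $T(z)$.

Tseng's splitting method \cite{tseng00} includes a projection for exactly this situation; see \cite[Theorem 26.17]{bauschke17}, and \cite{briceno19} for primal-dual methods with such a priori information. In the monotone case its best iterate has residual $O(1/\sqrt N)$ after $N$ iterations. For $C=\hh$ much faster methods are known. Anchoring, which comes from Halpern's iteration \cite{halpern67}, gives residual $O(1/N)$ for monotone \cite{yoon21} and comonotone problems \cite{lee21,cai24}, and this order is optimal \cite{yoon21}. For nonexpansive mappings the optimal constant is known too \cite{lieder21,kim21,park22}, and higher derivatives do not improve it \cite{jang26}. Momentum methods \cite{bot23,bot24} and the symplectic methods of Yuan and Zhang \cite{yz23,yz24} sharpen $O(1/N)$ to $o(1/N)$ on each instance.

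In the conclusion of \cite{yz24}, Yuan and Zhang propose extending their method to the more general setting in which \cite{bauschke17} presents Tseng's method. The set $C$ is part of that setting. The closest complexity results that we know are upper bounds for related problems. These are rates for selecting an optimal solution of a variational inequality \cite{samadi25}, and rates for Halpern-type best approximation under error bounds \cite{barros26}. To our knowledge, the gap between $1/\sqrt N$ and $1/N$ for \eqref{eq:main} has not been studied. We close it.

\subsection{Our Contributions}
In Section \ref{sec:anchor} we project the moving anchor of the method of \cite{yz24} onto $C$. The residual bound and the $o(1/k^2)$ rate of its square are preserved, and the iterates converge weakly to a point of $Z$. This gives no rate for $\dist(z_k,C)$. The price of such a rate turns out to be governed by
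\begin{equation}\label{eq:gamma}
\Gamma:=\max_{0\leqslant t\leqslant\eps}t(\delta+\rho t)=
\begin{cases}\eps(\delta+\rho\eps),&\delta+2\rho\eps\geqslant0,\\[2pt] \delta^2/(4|\rho|),&\delta+2\rho\eps<0.\end{cases}
\end{equation}
In Section \ref{sec:penalty} we give a single-loop method that finds an $(\eps,\delta)$-solution in $(1+o(1))R^2/[2(1/L+2\rho)\Gamma]$ iterations. Section \ref{sec:lower} contains the main result, a matching lower bound for randomized methods. The constants agree when $\rho\geqslant0$, and the orders agree when $\rho<0$. Thus, in the monotone case, the requirement $\dist(z,C)\leqslant\delta$ \emph{multiplies} the accelerated complexity $LR/\eps$ by a factor of order $R/\delta$. Table \ref{tab:result} summarizes these results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l}
\toprule
Result&Setting&Complexity as $\eps,\delta\to0$\\
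\midrule
Tseng's method \cite{tseng00}&$\rho=0$&$O(L^2R^2/\eps^2+R^2/\delta^2)$\\
Lower bound from $C=\hh$ \cite{yoon21}&$\rho=0$&$\Omega(LR/\eps)$\\
This paper&$\rho\geqslant0$&$\sim R^2/[2(1/L+2\rho)\eps(\delta+\rho\eps)]$\\
This paper&$-\frac1{4L}\leqslant\rho<0$, $\delta\geqslant2|\rho|\eps$&$\Theta(LR^2/(\eps\delta))$\\
This paper&$-\frac1{4L}\leqslant\rho<0$, $\delta\leqslant2|\rho|\eps$&$\Theta(|\rho|LR^2/\delta^2)$\\
\bottomrule
\end{tabular}
\caption{Cost of an $(\eps,\delta)$-solution. The third row counts resolvent calls of a fixed step-size at most $1/L$. The other rows count all oracle calls.}
\label{tab:result}
\end{table}

Section \ref{sec:special} treats two special cases. For nonexpansive mappings, one linear equation changes the optimal residual from $2R/(N+1)$ to exactly $R/\sqrt N$. For smooth convex-concave functions the product bound persists, although it fails for quadratic functions.

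\section{Preliminaries}
\subsection{Basic Concepts}
We write $P_C$ for the projection onto $C$, $J_{sG}=(I+sG)^{-1}$ for the resolvent, and $a_+=\max\{a,0\}$. An operator $T$ is \emph{$\rho$-comonotone} if $\inner{g-g',z-z'}\geqslant\rho\norm{g-g'}^2$ whenever $g\in T(z)$ and $g'\in T(z')$. For $\rho>0$ this property is called cocoercivity. In general it says that the operator $A$ with graph
\begin{equation}\label{eq:A}
\{(z-\rho g,\,g):\ g\in T(z)\}
\end{equation}
is monotone. Note that $\zero(A)=\zero(T)$.

For $0<s<1/L$ and $u\in\hh$, the mapping $z\mapsto J_{sG}(u-sF(z))$ is a contraction, so $I+sT$ is onto. We need two consequences.
\begin{itemize}
\item[(P1)] If $g_j\in T(z_j)$, $g_j\to0$ and $z_j\rightharpoonup u$, then $0\in T(u)$ (see also \cite{yz24}). Indeed, take $s\in((-\rho)_+,1/L)$ and write $u=z+sg$ with $g\in T(z)$. Comonotonicity gives $-s\norm g^2\geqslant\rho\norm g^2$ in the limit, so $g=0$.
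\item[(P2)] If $\rho>0$, then $T$ is single-valued and $1/\rho$-Lipschitz on all of $\hh$. Indeed, $T^{-1}$ is maximally monotone by Minty's theorem and strongly monotone, hence onto \cite{bauschke17}.
\end{itemize}
We also use the following standard fact \cite[Theorem 5.5]{bauschke17}.
\begin{itemize}
\item[(P3)] If $\norm{u_k-z}$ is non-increasing for each $z$ in a non-empty set, and this set contains all weak cluster points of $\{u_k\}$, then $\{u_k\}$ converges weakly to a point of the set.
\end{itemize}

\subsection{Tseng's Splitting Method}
For any $\bar z,\bar g\in\hh$, define $(z,g)=\FB_s(\bar z,\bar g)$ by
\[
z=J_{sG}\big(\bar z+s\bar g-sF(\bar z)\big),\qquad g=\bar g+\frac{\bar z-z}{s}+F(z)-F(\bar z).
\]
Then $g\in T(z)$. The step costs one resolvent call and two evaluations of $F$. In this notation, Tseng's method is
\begin{equation}\label{eq:tseng}
(z_{k+1},g_{k+1})=\FB_s(u_k,0),\qquad u_{k+1}=P_C(u_k-sg_{k+1}).
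\end{equation}
Estimates of the following kind underlie \cite{tseng00,solodov99,yz24}.

\begin{lemma}\label{lem:fb}
Let $0<s\leqslant1/L$, $(z,g)=\FB_s(\bar z,\bar g)$, $y=z-\rho g$ and $\bar y=\bar z-\rho\bar g$. Then
\[
\inner{g-\bar g,\bar y-y}\geqslant\frac{s+2\rho}{2}\norm{g-\bar g}^2 .
\]
If $s<1/L$, then also $\norm{\bar y-y}\leqslant M\norm{g-\bar g}$, where $M:=\dfrac{s}{1-sL}+|\rho|$.
\end{lemma}
\begin{proof}
Put $\Delta=g-\bar g$ and $d=\bar z-z$, so that $\bar y-y=d+\rho\Delta$. Lipschitz continuity gives $\norm{s\Delta-d}\leqslant sL\norm d$. Squaring yields $2\inner{\Delta,d}\geqslant s\norm\Delta^2$, and the triangle inequality yields $(1-sL)\norm d\leqslant s\norm\Delta$.
\end{proof}

\section{Symplectic Method with Projected Anchor}\label{sec:anchor}
The symplectic forward-backward splitting method of \cite{yz24} moves its anchor $u_k$ by a multiple of the latest residual. Comparison with \eqref{eq:tseng} suggests putting the projection there. The result is Algorithm \ref{al:anchor}, which is the method of \cite{yz24} when $C=\hh$.

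\begin{algorithm}[ht]
\caption{Symplectic Splitting Method with Projected Anchor}\label{al:anchor}
\textbf{Input:} $0<s\leqslant1/L$ with $h:=s+2\rho>0$, $r\geqslant1$, $0\leqslant D\leqslant(r-1)h/2$\;
\textbf{Initialization:} $u_0=z_0\in C$, $g_0=0$\;
\For{$k=0,1,\cdots$}{
$z_{k+\frac12}=\frac{k}{k+r}(z_k-hg_k)+\frac{r}{k+r}u_k$\;
$(z_{k+1},g_{k+1})=\FB_s\big(z_{k+\frac12},\frac{k}{k+r}g_k\big)$\;
$u_{k+1}=P_C\big(u_k-\frac Dr g_{k+1}\big)$.
}
\end{algorithm}

We will use the same argument three times, so we state it for an abstract scheme. Let $A$ be any monotone operator on a Hilbert space, let $\Omega$ be closed and convex, and let $h>0$. Starting from $y_0=u_0\in\Omega$ and $g_0=0$, put
\[
\alpha_k=\frac r{k+r},\qquad\bar g_k=(1-\alpha_k)g_k,\qquad\bar y_k=(1-\alpha_k)y_k+\alpha_ku_k-h\bar g_k .
\]
Suppose that $g_{k+1}\in A(y_{k+1})$ satisfies
\begin{equation}\label{eq:H}
\inner{g_{k+1}-\bar g_k,\ \bar y_k-y_{k+1}}\geqslant\frac h2\norm{g_{k+1}-\bar g_k}^2,
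\end{equation}
and let $u_{k+1}=P_\Omega(u_k-\frac Drg_{k+1})$. Condition \eqref{eq:H} is a relative error criterion in the spirit of \cite{solodov99}. The next proof adapts the Lyapunov arguments of \cite{lee21,yz24} so that they tolerate the projection.

\begin{lemma}\label{lem:scheme}
Let $r\geqslant1$, $0\leqslant D\leqslant(r-1)h/2$ and $\tau_k:=\dfrac{h(k+r-1)}{2r}$. Let $y^*\in\Omega\cap\zero(A)$ and $R_*=\norm{u_0-y^*}$.
\begin{itemize}
\item[(i)] The sequence $\norm{u_k-y^*}$ is non-increasing, and for $k\geqslant1$,
\begin{equation}\label{eq:gap}
0\leqslant\inner{g_k,y_k-y^*}\leqslant R_*\norm{g_k}-\tau_k\norm{g_k}^2 .
\end{equation}
In particular, $\norm{g_k}\leqslant R_*/\tau_k$ and $\inner{g_k,y_k-y^*}\leqslant R_*^2/(4\tau_k)$.
\item[(ii)] If $D>0$ and $\norm{\bar y_k-y_{k+1}}\leqslant c\norm{g_{k+1}-\bar g_k}$ for a constant $c$, then $u_k-y_k\to0$ and $kg_k\to0$.
\end{itemize}
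\end{lemma}
\begin{proof}
First, we prove by induction that
\begin{equation}\label{eq:inv}
\inner{g_k,u_k-y_k}\geqslant\frac{hk}{2r}\norm{g_k}^2 .
\end{equation}
This is trivial for $k=0$. Assume it for $k$. Write $\alpha=\alpha_k$ and $d_k=(1-\alpha)y_k+\alpha u_k-y_{k+1}$. Since $d_k=\bar y_k-y_{k+1}+h\bar g_k$, condition \eqref{eq:H} gives
\[
\inner{g_{k+1}-\bar g_k,d_k}\geqslant\frac h2\big(\norm{g_{k+1}}^2-\norm{\bar g_k}^2\big).
\]
We have $y_{k+1}-y_k=\alpha(u_k-y_k)-d_k$ and $(1-\alpha)(y_{k+1}-y_k)=\alpha(u_k-y_{k+1})-d_k$. By monotonicity for $k\geqslant1$, and because $\alpha=1$ for $k=0$,
\begin{align*}
0&\leqslant(1-\alpha)\inner{g_{k+1}-g_k,y_{k+1}-y_k}\\
&=\alpha\inner{g_{k+1},u_k-y_{k+1}}-\alpha\inner{\bar g_k,u_k-y_k}-\inner{g_{k+1}-\bar g_k,d_k}.
\end{align*}
As $\alpha k/r=1-\alpha$, the hypothesis \eqref{eq:inv} gives $\alpha\inner{\bar g_k,u_k-y_k}\geqslant\frac h2\norm{\bar g_k}^2$. Combining the three inequalities and using $\tau_{k+1}=h/(2\alpha)$, we obtain
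\begin{equation}\label{eq:key}
\inner{g_{k+1},u_k-y_{k+1}}\geqslant\tau_{k+1}\norm{g_{k+1}}^2 .
\end{equation}
Since $u_k\in\Omega$, we have $\norm{u_{k+1}-u_k}\leqslant\frac Dr\norm{g_{k+1}}$. Together with $\tau_{k+1}-\frac Dr\geqslant\frac{h(k+1)}{2r}$, this gives \eqref{eq:inv} for $k+1$.

Secondly, \eqref{eq:key} and monotonicity give $\inner{g_{k+1},u_k-y^*}\geqslant\tau_{k+1}\norm{g_{k+1}}^2$. Because $y^*\in\Omega$ and $D/r\leqslant\tau_{k+1}$,
\begin{equation}\label{eq:fejer}
\norm{u_{k+1}-y^*}^2\leqslant\Big\|u_k-\frac Drg_{k+1}-y^*\Big\|^2\leqslant\norm{u_k-y^*}^2-\frac Dr\tau_{k+1}\norm{g_{k+1}}^2 .
\end{equation}
Hence $\inner{g_{k+1},u_k-y^*}\leqslant R_*\norm{g_{k+1}}$. Subtracting \eqref{eq:key} proves (i).

Finally, under the assumptions of (ii), \eqref{eq:fejer} gives $\sum_kk\norm{g_k}^2<\infty$. The vectors $a_k=u_k-y_k$ satisfy $a_{k+1}=(1-\alpha_k)a_k+b_k$, where $b_k=d_k+u_{k+1}-u_k=O(\norm{g_k}+\norm{g_{k+1}})$. By convexity,
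\[
\norm{a_{k+1}}^2\leqslant(1-\alpha_k)\norm{a_k}^2+\norm{b_k}^2/\alpha_k .
\]
The last term is summable and $\sum_k\alpha_k=\infty$, so $a_k\to0$. Then \eqref{eq:inv} gives $kg_k\to0$.
\end{proof}

\begin{theorem}\label{thm:anchor}
The iterates of Algorithm \ref{al:anchor} satisfy
\[
\dist(0,T(z_k))^2\leqslant\frac{4r^2R^2}{(s+2\rho)^2(k+r-1)^2},\qquad\forall k\geqslant1 .
\]
If $s<1/L$ and $D>0$, then $k^2\dist(0,T(z_k))^2\to0$, $\dist(z_k,C)\to0$, and $\{z_k\}$ and $\{u_k\}$ converge weakly to the same point of $Z$.
\end{theorem}
\begin{proof}
Take $A$ from \eqref{eq:A}, $\Omega=C$ and $y_k=z_k-\rho g_k$. Then $\bar y_k=z_{k+\frac12}-\rho\bar g_k$, so Lemma \ref{lem:fb} gives \eqref{eq:H}. The bound follows from Lemma \ref{lem:scheme}(i) on taking the infimum over $y^*\in Z$. If $s<1/L$ and $D>0$, Lemmas \ref{lem:fb} and \ref{lem:scheme}(ii) give $kg_k\to0$ and $z_k-u_k\to0$. Since $u_k\in C$, (P1) shows that all weak cluster points of $\{u_k\}$ lie in $Z$, and (P3) applies.
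\end{proof}

\section{Symplectic Penalty Method}\label{sec:penalty}
To obtain a rate for $\dist(z_k,C)$, we add the penalty $\mu^{-1}(I-P_C)$ to the operator $A$ of \eqref{eq:A}. Penalty schemes of Tseng type were studied in \cite{bot14}. Here $\mu$ is fixed, and it sets the ratio of the two errors. So that a small $\mu$ does not force a small step-size, we use the monotone-plus-skew formulation of \cite{briceno11} with a weak coupling $\nu>0$. Define on $\hh\times\hh$
\[
\mathbf A(y,p)=\Big\{\big(g+\nu p,\ \nu(c+\mu\nu p-y)\big):\ g\in A(y),\ c\in C,\ p\in N_C(c)\Big\}.
\]
This is the sum of a monotone operator acting separately on $y$ and $p$ and the skew operator $K(y,p)=\nu(p,-y)$. Thus $\mathbf A$ is monotone, and $Z\times\{0\}\subseteq\zero(\mathbf A)$. Applying the scheme of Section \ref{sec:anchor} to $\mathbf A$ gives Algorithm \ref{al:penalty}. Each iteration uses the same oracle calls as \eqref{eq:tseng}.

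\begin{algorithm}[ht]
\caption{Symplectic Penalty Method}\label{al:penalty}
\textbf{Input:} $0<s<1/L$ with $h_0:=s+2\rho>0$, $\mu>0$, $\nu>0$, $h:=h_0/(1+\nu M)^2$, $r\geqslant1$, $0\leqslant D\leqslant(r-1)h/2$\;
\textbf{Initialization:} $\mathbf y_0=\mathbf u_0=(z_0,0)$, $\mathbf g_0=0$\;
\For{$k=0,1,\cdots$}{
$(\bar v,\bar w)=\frac k{k+r}\mathbf g_k$,\quad $(\bar y,\bar p)=\frac k{k+r}(\mathbf y_k-h\mathbf g_k)+\frac r{k+r}\mathbf u_k$,\quad $\bar g=\bar v-\nu\bar p$\;
$(z_{k+1},g_{k+1})=\FB_s(\bar y+\rho\bar g,\bar g)$,\quad $y_{k+1}=z_{k+1}-\rho g_{k+1}$\;
$\xi=\bar y+\frac1\nu\bar w+\frac2{h_0\nu}\bar p$,\quad $c_{k+1}=P_C(\xi)$,\quad $p_{k+1}=\big(\frac2{h_0\nu}+\mu\nu\big)^{-1}(\xi-c_{k+1})$\;
$\mathbf y_{k+1}=(y_{k+1},p_{k+1})$,\quad $\mathbf g_{k+1}=\big(g_{k+1}+\nu p_{k+1},\ \nu(c_{k+1}+\mu\nu p_{k+1}-y_{k+1})\big)$\;
$\mathbf u_{k+1}=\mathbf u_k-\frac Dr\mathbf g_{k+1}$.
}
\end{algorithm}

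\begin{theorem}\label{thm:penalty}
For $k\geqslant1$, the iterates of Algorithm \ref{al:penalty} satisfy
\[
\dist(0,T(z_k))\leqslant\frac R{2\sqrt{\mu\tau_k}}+\frac R{\tau_k},\qquad
\dist(z_k,C)\leqslant\frac{|\mu-\rho|R}{2\sqrt{\mu\tau_k}}+\Big(|\rho|+\frac1\nu\Big)\frac R{\tau_k}.
\]
If $D>0$, both errors are $o(1/\sqrt k)$ and $\{z_k\}$ converges weakly to a point of $Z$.
\end{theorem}
\begin{proof}
First, we verify the assumptions of Lemma \ref{lem:scheme} with $\Omega=\hh\times\hh$. Since $p_{k+1}\in N_C(c_{k+1})$, we have $\mathbf g_{k+1}\in\mathbf A(\mathbf y_{k+1})$. Put
\[
\mathbf d=(\bar y-y_{k+1},\ \bar p-p_{k+1}),\qquad
\mathbf e=\big(g_{k+1}-\bar g,\ \nu(c_{k+1}+\mu\nu p_{k+1}-\bar y)-\bar w\big).
\]
The definition of $p_{k+1}$ says that the second component of $\mathbf d$ is $h_0/2$ times that of $\mathbf e$. Lemma \ref{lem:fb} applies to the first components. Since $h_0/2\leqslant M$,
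\[
\inner{\mathbf e,\mathbf d}\geqslant\frac{h_0}2\norm{\mathbf e}^2,\qquad\norm{\mathbf d}\leqslant M\norm{\mathbf e}.
\]
The vector $\boldsymbol\Delta=\mathbf g_{k+1}-(\bar v,\bar w)$ equals $\mathbf e-K\mathbf d$. Hence $\norm{\boldsymbol\Delta}\leqslant(1+\nu M)\norm{\mathbf e}$, and skewness gives
\[
\inner{\boldsymbol\Delta,\mathbf d}=\inner{\mathbf e,\mathbf d}\geqslant\max\Big\{\frac h2\norm{\boldsymbol\Delta}^2,\ \frac{h_0}{2M^2}\norm{\mathbf d}^2\Big\}.
\]
This proves \eqref{eq:H}, and also $\norm{\mathbf d}\leqslant(2M^2/h_0)\norm{\boldsymbol\Delta}$.

Next, let $z^*\in Z$ and $n_k=\nu p_k$. Then
\begin{equation}\label{eq:n}
\inner{\mathbf g_k,\mathbf y_k-(z^*,0)}=\inner{g_k,y_k-z^*}+\inner{n_k,c_k-z^*}+\mu\norm{n_k}^2\geqslant\mu\norm{n_k}^2 .
\end{equation}
Lemma \ref{lem:scheme}(i) therefore gives $\norm{n_k}\leqslant R/(2\sqrt{\mu\tau_k})$ and $\norm{\mathbf g_k}\leqslant R/\tau_k$. Writing $\mathbf g_k=(v_k,w_k)$, we have
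\begin{equation}\label{eq:zprime}
g_k=v_k-n_k,\qquad z_k=z_k'+\rho v_k-w_k/\nu,\qquad\text{where } z_k':=c_k+(\mu-\rho)n_k .
\end{equation}
As $c_k\in C$, both bounds follow.

Finally, let $D>0$. By Lemma \ref{lem:scheme}(ii), $k\mathbf g_k\to0$ and $\mathbf u_k-\mathbf y_k\to0$. In particular $\{\mathbf y_k\}$ is bounded, and \eqref{eq:n} gives $k\norm{n_k}^2\to0$. The rates follow from \eqref{eq:zprime}. By (P1) and the weak closedness of $C$, all weak cluster points of $\{\mathbf u_k\}$ lie in $Z\times\{0\}$, so (P3) applies.
\end{proof}

\begin{corollary}\label{cor:upper}
Fix $L$, $\rho>-\frac1{2L}$ and $R$. As $(\eps,\delta)\to(0,0)$ with $\eps,\delta>0$, Algorithm \ref{al:penalty} with suitable parameters yields an $(\eps,\delta)$-solution after
\[
(1+o(1))\frac{R^2}{2(1/L+2\rho)\Gamma}
\]
iterations, uniformly over all instances.
\end{corollary}
\begin{proof}
Take $r=1$ and $D=0$, so that $\tau_N=hN/2$. Let $\hat\eps\in(0,\eps]$ attain the maximum in \eqref{eq:gamma}, and put $\mu=\delta/\hat\eps+\rho=\Gamma/\hat\eps^2$. Fix $\vartheta\in(0,1)$. If
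\begin{equation}\label{eq:tau}
\tau_N\geqslant\frac{R^2}{4(1-\vartheta)^2\Gamma},
\end{equation}
then $\norm{n_N}\leqslant(1-\vartheta)\eps$ and $|\mu-\rho|\norm{n_N}\leqslant(1-\vartheta)\delta$. By \eqref{eq:zprime}, $z_N$ is then an $(\eps,\delta)$-solution provided that
\begin{equation}\label{eq:tau2}
\tau_N\geqslant\frac R\vartheta\max\Big\{\frac1\eps,\ \frac{|\rho|+1/\nu}\delta\Big\}.
\end{equation}
If $\rho\leqslant0$, then $\Gamma\leqslant\eps\delta$, so \eqref{eq:tau} implies \eqref{eq:tau2} for small $\eps$ and $\delta$.

If $\rho>0$, we output $z_N'$. It lies within $\delta$ of $C$, and (P2) and \eqref{eq:zprime} give
\[
\norm{T(z_N')}\leqslant(1-\vartheta)\eps+\Big(2+\frac1{\rho\nu}\Big)\frac R{\tau_N}.
\]
Under \eqref{eq:tau}, $R/\tau_N\leqslant4\Gamma/R=o(\eps)$.

In both cases $\lceil R^2/(2h(1-\vartheta)^2\Gamma)\rceil$ iterations suffice for small $\eps$ and $\delta$. The product $h(1-\vartheta)^2$ can be made arbitrarily close to $1/L+2\rho$ by choosing first $s$ and then $\nu$ and $\vartheta$.
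\end{proof}

\section{Complexity Lower Bounds}\label{sec:lower}
A \emph{method with $N$ calls} queries an oracle at $N$ arbitrary points and then outputs an arbitrary point. Each point may depend on the earlier answers and on a random seed. No linear span condition is imposed. We say that $N$ calls are \emph{insufficient} if, for every such method and every $\pi>0$, there is an instance on which the output is an $(\eps,\delta)$-solution with probability at most $\pi$. In this section $\hh=X\times\RR$, where $X$ is separable and infinite-dimensional, and
\[
z_0=0,\qquad C=\{(x,t):t\leqslant0\}.
\]

The hard operator has two parts. In $X$ it is a chain that reveals one direction per call, as in \cite{nemirovsky92,park22}. The directions are random and are protected by flat regions, an idea taken from \cite{woodworth16}. The chain alone only forces a residual of order $1/N$. The new part is the scalar equation $t=\psi(x)$, where $\psi$ vanishes at the solution and is a positive constant everywhere the method can reach. Damping the far end of the chain leaves a surplus of order $1/N$ in the comonotonicity inequality. This surplus has to pay only for the \emph{square} of the height of $\psi$.

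\subsection{The Hard Operator}
Fix $N\geqslant1$ and $\eps,\delta>0$, and put
\[
m=\frac\delta\eps+2\rho_+,\qquad\beta=\delta+m\eps,\qquad\Gamma'=\frac{\beta^2}{4(m-\rho)} .
\]
If $\rho\geqslant0$, then $\Gamma'=\Gamma$. If $\rho<0$, then $\Gamma'=\delta^2/(m-\rho)$, and the choice $t=\delta/(2(m-\rho))$ in \eqref{eq:gamma} shows that $\Gamma'\leqslant4\Gamma$. Let $\eta\geqslant0$, $\theta>0$ and $\ell>0$ satisfy
\begin{equation}\label{eq:cond}
\theta\geqslant\eta+\rho_+,\qquad4\theta\Gamma'<\frac{\ell R^2}{(\ell+1)(N+\ell)} .
\end{equation}
Let $q_i=1$ for $i<N$ and $q_i=\sqrt{\ell/(\ell+1)}$ for $i\geqslant N$. For $\gamma\in(0,1)$ define
\[
a_1=\frac R{\sqrt{N+\ell}},\qquad a_{i+1}=\gamma q_ia_i,\qquad b^2=\sum_{i>N}a_i^2 .
\]
As $\gamma\uparrow1$, we have $\sum_ia_i^2\uparrow R^2$ and $b^2\uparrow\ell R^2/(N+\ell)$. By \eqref{eq:cond}, for all $\gamma$ close to $1$ the number $\lambda:=\beta/(\gamma^2b)$ satisfies
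\begin{equation}\label{eq:lambda}
\frac{\lambda^2}{m-\rho}\leqslant\frac1{\theta(\ell+1)} .
\end{equation}
Fix such a $\gamma$ and a positive integer $d$. Split $X$ into orthogonal blocks $X_1,X_2,\dots$ with $\dim X_i=2^id$. Write $w_i$ for the component of $w$ in $X_i$, and $\Pi$ for the projection onto $\bigoplus_{i>N}X_i$. Given unit vectors $e_i\in X_i$, set $x^*=\sum_ia_ie_i$ and
\begin{align*}
S(w)&=a_1e_1+\sum_{i\geqslant1}q_i\big(\gamma a_i-\norm{w_i-a_ie_i}\big)_+\,e_{i+1},\qquad g(w)=\frac{w-S(w)}{2\theta},\\
\psi(x)&=\min\big\{\beta/\gamma,\ \lambda\norm{\Pi(x-x^*)}\big\}.
\end{align*}
The hard operator is
\begin{equation}\label{eq:hard}
T(x,t)=\Big\{\Big(g(w),\ \frac{t-\psi(x)}m\Big):\ w\in X,\ w-\eta g(w)=x\Big\}.
\end{equation}
It will be accessed through
\[
T_\eta(w,t):=\Big(g(w),\ \frac{t-\psi(w-\eta g(w))}{m+\eta}\Big).
\]
One checks directly that $T_\eta(z)\in T(z-\eta T_\eta(z))$ for all $z$. Hence $I+\eta T$ is onto, and $T_\eta=T$ if $\eta=0$.

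\begin{lemma}\label{lem:comonotone}
The operator \eqref{eq:hard} is $\rho$-comonotone. Its only zero is $(x^*,0)\in C$, and $\norm{x^*}\leqslant R$.
\end{lemma}
\begin{proof}
Solving $S(w)=w$ block by block gives $w=x^*$, and $\psi(x^*)=0$. This identifies the zero.

Take two points of the graph, and denote differences between them by $\Delta$. Put $E^2=\sum_{i\geqslant N}\norm{\Delta w_i}^2$. The block $(\Delta S)_1$ is zero and $\norm{(\Delta S)_{i+1}}\leqslant q_i\norm{\Delta w_i}$. Therefore
\[
4\theta\big(\inner{\Delta g,\Delta w}-\theta\norm{\Delta g}^2\big)=\norm{\Delta w}^2-\norm{\Delta S}^2\geqslant\frac{E^2}{\ell+1}.
\]
Since $\Delta x=\Delta w-\eta\Delta g$ and $\theta-\eta\geqslant\rho$, we get
\begin{equation}\label{eq:surplus}
\inner{\Delta g,\Delta x}-\rho\norm{\Delta g}^2\geqslant\frac{E^2}{4\theta(\ell+1)} .
\end{equation}
The vector $\Delta x=(1-\frac\eta{2\theta})\Delta w+\frac\eta{2\theta}\Delta S$ is a convex combination, and both $\norm{\Pi\Delta w}$ and $\norm{\Pi\Delta S}$ are at most $E$. Hence $|\Delta\psi|\leqslant\lambda E$. The scalar component $v=(t-\psi(x))/m$ satisfies
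\begin{equation}\label{eq:deficit}
\Delta v\,\Delta t-\rho(\Delta v)^2=(m-\rho)(\Delta v)^2+\Delta v\,\Delta\psi\geqslant-\frac{\lambda^2E^2}{4(m-\rho)} .
\end{equation}
Adding \eqref{eq:surplus} and \eqref{eq:deficit} and using \eqref{eq:lambda} completes the proof.
\end{proof}

\begin{lemma}\label{lem:hidden}
Let the $e_i$ be independent, with $e_i$ uniformly distributed on an orthonormal basis of $X_i$. A method with $N$ calls to $T_\eta$ outputs an $(\eps,\delta)$-solution with probability at most $\dfrac{N+1}{d(1-\gamma^2)}$.
\end{lemma}
\begin{proof}
Consider a simulated run. To answer the $k$th query, use the formula for $T_\eta$, with $\psi$ replaced by $\beta/\gamma$ and the sum defining $S$ restricted to $i<k$. This answer involves only $e_1,\dots,e_k$. Let $(w^k,t^k)$, $k\leqslant N$, be the queries of this run, and let $(w^{N+1},t^{N+1})$ be its output. Then $w^k$ is independent of $(e_i)_{i\geqslant k}$.

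For a fixed unit vector $u\in X_i$ we have $\mathbb E\inner{u,e_i}^2=1/(2^id)$. By Markov's inequality and a union bound, the event
\begin{equation}\label{eq:good}
\dist(e_i,\RR w_i^k)\geqslant\gamma\qquad\text{for all } k\leqslant N+1\text{ and } i\geqslant k
\end{equation}
fails with probability at most $(N+1)/(d(1-\gamma^2))$.

Assume \eqref{eq:good}. If $\Pi x$ is a multiple of $\Pi w^k$ for some $k\leqslant N+1$, then $\norm{\Pi(x-x^*)}\geqslant\gamma b$, and so $\psi(x)=\beta/\gamma$. Let $k\leqslant N$. By \eqref{eq:good}, the terms of $S(w^k)$ with $i\geqslant k$ vanish. In particular $\Pi S(w^k)=0$, so $\Pi(w^k-\eta g(w^k))$ is a multiple of $\Pi w^k$. Thus every simulated answer is the true answer, and the true run coincides with the simulated one.

At the output, $\psi(w^{N+1})=\beta/\gamma$. If its residual is at most $\eps$, then \eqref{eq:hard} gives $t^{N+1}\geqslant\beta/\gamma-m\eps>\delta$. So the output is not an $(\eps,\delta)$-solution.
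\end{proof}

\subsection{The Main Theorem}
\begin{theorem}\label{thm:lower}
Let $\eps,\delta>0$ and $N\geqslant1$, and let the half-space $C$ be known to the method.
\begin{itemize}
\item[(a)] Let $\rho\geqslant0$ and $s>0$. Even if $F$ is known, $N$ calls to $J_{sG}$ are insufficient when
\[
(\sqrt N+1)^2<\frac{R^2}{4\left(\frac s{1+sL}+\rho\right)\Gamma}.
\]
\item[(b)] Let $\rho$ have either sign, and let $\eps\leqslant LR/4$. Even if $G$ is known, $N$ calls to $F$ are insufficient when
\[
N+1<\frac{R^2}{32(2/L+\rho_+)\Gamma}.
\]
\item[(c)] Even if $G=0$ and $F$ is $1/L$-cocoercive, $N$ calls to $F$ are insufficient when
\[
(\sqrt N+1)^2<\frac{LR^2}{4\eps(\delta+\eps/L)}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
In each case we choose parameters satisfying \eqref{eq:cond}, and we split the operator \eqref{eq:hard} so that one call to $T_\eta$ answers one query. Lemma \ref{lem:hidden} with $d$ large then makes the average success probability at most $\pi$. Some fixed choice of $(e_i)$ does at least as well as the average, and it is an admissible instance by Lemma \ref{lem:comonotone}. Note that the last expression in \eqref{eq:cond} equals $R^2/(\sqrt N+1)^2$ for $\ell=\sqrt N$, and $R^2/(2N+2)$ for $\ell=N$.

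(a) Take $\eta=s/(1+sL)$, $\theta=\eta+\rho$ and $\ell=\sqrt N$. Let $F=-LI$ and $G=T+LI$. The operator $T$ is monotone and $I+\eta T$ is onto, so $T$ and $G$ are maximally monotone. With $z'=z/(1+sL)$ we have $J_{sG}(z)=J_{\eta T}(z')=z'-\eta T_\eta(z')$.

(b) Take $\eta=0$, $\theta=2/L+\rho_+$ and $\ell=N$. Then \eqref{eq:cond} holds because $\Gamma'\leqslant4\Gamma$. Let
\[
G(x,t)=(0,\ t/m),\qquad F(x,t)=(g(x),\ -\psi(x)/m).
\]
Since $S$ is nonexpansive, $g$ is $L/2$-Lipschitz. The second component of $F$ is $\lambda/m$-Lipschitz. As $\beta/m\leqslant2\eps$, we have $\lambda/m\leqslant2\eps/(\gamma^2b)$, and this bound tends to $2\sqrt2\,\eps/R\leqslant L/\sqrt2$ as $\gamma\uparrow1$. Hence $F$ is $L$-Lipschitz for $\gamma$ close to $1$.

(c) Apply the construction with $\rho=\theta=1/L$, $\eta=0$ and $\ell=\sqrt N$, and let $F=T$.
\end{proof}

Let $\mathcal N(\eps,\delta)$ be the least number of calls to $J_{sG}$ with which some method finds an $(\eps,\delta)$-solution, with probability at least $1/2$, on every instance with parameters $L,\rho,R$. The method fixes $s\in(0,1/L]$ in advance and has unlimited access to $F$ and $C$.

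\begin{corollary}[Exact complexity]\label{cor:exact}
For fixed $L$, $R$ and $\rho\geqslant0$,
\[
\lim_{(\eps,\delta)\to(0,0)}\eps(\delta+\rho\eps)\,\mathcal N(\eps,\delta)=\frac{R^2}{2(1/L+2\rho)} .
\]
\end{corollary}
\begin{proof}
Combine Corollary \ref{cor:upper} with Theorem \ref{thm:lower}(a), noting that $s/(1+sL)\leqslant1/(2L)$.
\end{proof}

The last two rows of Table \ref{tab:result} follow in the same way from Theorem \ref{thm:lower}(b), which allows resolvents of all step-sizes.

\medskip
\noindent\textbf{Remark.} 1) No uniform rate for $\dist(z_k,C)$ can be added to Theorem \ref{thm:anchor}. Let $\rho=0$ and $s\leqslant1/L$, and suppose that a method guarantees residual $\kappa LR/N$ after $N$ resolvent calls. By Theorem \ref{thm:lower}(a), its worst-case distance to $C$ is at least $R/(8\kappa)$, for every $N$.

2) Common fixed point problems cannot be accelerated. With $L=2$ in Theorem \ref{thm:lower}(c), both $I-F$ and $P_C$ are nonexpansive. Making both fixed point residuals at most $\eps$ requires $(\sqrt N+1)^2\geqslant R^2/(3\eps^2)$.

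3) The hard operator has only one zero. The extra cost is therefore present even when $C$ excludes no solution.

\section{Two Special Cases}\label{sec:special}
\subsection{Nonexpansive Mappings}
For a nonexpansive mapping $S$, the optimal deterministic bound on $\norm{z-S(z)}$ after $N$ evaluations is $2R/(N+1)$ \cite{lieder21,kim21,park22}. We now find its counterpart when the output must lie in $C$.

\begin{theorem}\label{thm:fixed}
Let $N\geqslant1$.
\begin{itemize}
\item[(i)] Let $S$ be nonexpansive with a fixed point $z^*\in C$, and let $z_0\in C$ satisfy $\norm{z_0-z^*}\leqslant R$. The points $z_k=\frac1{k+1}z_0+\frac k{k+1}P_CS(z_{k-1})$ lie in $C$, and
\[
\norm{z_N-S(z_N)}\leqslant\frac R{\sqrt{N+1}}+\frac{2R}{N+1}.
\]
If $C$ is affine, then $\norm{z_N-S(z_N)}\leqslant R/\sqrt N$.
\item[(ii)] Let $C=\RR^{2N+2}\times\{0\}\subset\RR^{2N+3}$. For every deterministic method with $N$ calls to $S$ and output $z\in C$, there is an affine nonexpansive $S$, with a fixed point in $C$ of norm $R$, such that $\norm{z-S(z)}\geqslant R/\sqrt N$.
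\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $U=P_CS$. The operator with graph $\{(\frac12(z+U(z)),\,z-U(z)):z\in\hh\}$ is monotone. Put $y_{k+1}=\frac12(z_k+U(z_k))$ and $g_{k+1}=z_k-U(z_k)$. In the scheme of Section \ref{sec:anchor} with $h=r=1$, $D=0$ and $u_0=z_0$, we have
\[
\bar y_k+\tfrac12\bar g_k=z_k=y_{k+1}+\tfrac12g_{k+1},
\]
so \eqref{eq:H} holds with equality. Write $g=g_{N+1}$ and $n=S(z_N)-U(z_N)$, so that $z_N-S(z_N)=g-n$. The projection inequality, nonexpansiveness and \eqref{eq:gap} give
\begin{align*}
\norm n^2&\leqslant\norm{z_N-z^*}^2-\norm{U(z_N)-z^*}^2\\
&=2\inner{g,y_{N+1}-z^*}\leqslant2R\norm g-(N+1)\norm g^2 .
\end{align*}
Hence $\norm g\leqslant2R/(N+1)$ and $\norm n^2\leqslant R^2/(N+1)$. If $C$ is affine, then $g\perp n$, and so $\norm{g-n}^2\leqslant2R\norm g-N\norm g^2\leqslant R^2/N$.

(ii) Let $e_1,\dots,e_{N+1}\in\RR^{2N+2}$ be orthonormal. Put $e=\sum_ie_i$, $a=R/\sqrt{N+1}$ and $\sigma=\sqrt{1-N^{-2}}$. Let $V:\RR^{2N+2}\to\RR^{2N+3}$ be the linear mapping that vanishes on the orthogonal complement of the $e_i$ and satisfies
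\[
Ve_i=(e_{i+1},0)\quad(i\leqslant N),\qquad Ve_{N+1}=(-e_1/N,\ \sigma).
\]
These images are orthonormal, so
\[
S(x,t):=(ae,0)+V(x-ae)=\big((1+1/N)ae_1,\ -\sigma a\big)+Vx
\]
is nonexpansive. It fixes $(ae,0)\in C$, which has norm $R$.

Denote the queries by $(x^k,t^k)$ and the output by $z=(x^{N+1},0)$. Once $x^k$ is known, choose $e_k$ orthogonal to $x^1,\dots,x^k$ and $e_1,\dots,e_{k-1}$. The dimension allows this for $k\leqslant N+1$. Then $x^k\perp e_i$ for all $i\geqslant k$, so the $k$th answer depends only on $e_1,\dots,e_k$, and the construction is consistent.

Since $x^{N+1}\perp e_{N+1}$, the last coordinate of $S(z)-z$ is $-\sigma a$, and $\inner{S(z)-z,(e,0)}=(1+1/N)a$. Therefore
\[
\norm{S(z)-z}^2\geqslant\frac{(1+1/N)^2a^2}{N+1}+\sigma^2a^2=\frac{(N+1)a^2}N=\frac{R^2}N .\qedhere
\]
\end{proof}

Randomization gains at most a lower-order term. By Theorem \ref{thm:lower}(c) with $L=2$ and $\delta\to0$, no randomized method guarantees a residual below $R/(\sqrt N+1)$ at a point of $C$ in infinite dimension.

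\subsection{Convex-concave Min-max Problems}
Let $G=0$, and let $F$ be the saddle operator of a convex-concave function $f$, so that $\norm F=\norm{\nabla f}$. If $f$ is quadratic, the two costs add. Indeed, $\norm{\nabla f}^2/\eps^2+\dist(\cdot,C)^2/\delta^2$ is then a smooth convex function with minimum zero. Its gradient costs two gradients of $f$ and one projection. Nesterov's method \cite{nesterov83} reduces it below $1$ in $O(1+LR/\eps+R/\delta)$ steps. Thus the quadratic and bilinear instances of \cite{ouyang21,yoon21} cannot give the product bound. A small non-quadratic perturbation of a bilinear chain does.

\begin{theorem}\label{thm:saddle}
Let $\eps>0$, $\delta\geqslant0$ and
\[
1\leqslant N\leqslant\frac{LR^2}{3840\,\eps\,(\delta+10\eps/L)} .
\]
Let $x,y\in\RR^{4N+2}$, $t\in\RR$ and $C=\{(x,t,y):t\leqslant0\}$. For every deterministic method with $N$ calls to $(f,\nabla f)$, there is a function $f$ for which the output is not an $(\eps,\delta)$-solution. This function is convex in $(x,t)$ and affine in $y$, its gradient is $L$-Lipschitz, and it has a saddle point in $C$ of norm at most $R$.
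\end{theorem}
\begin{proof}
Let $e_1,\dots,e_{2N}$ be orthonormal, and let $e_0=0$. Put
\[
a=\frac R{2\sqrt N},\qquad x^*=a\sum_{i=1}^{2N}e_i,\qquad Bx=\sum_{i=1}^{2N}\inner{x,e_i-e_{i-1}}e_i .
\]
Then $Bx^*=ae_1$ and $\norm B\leqslant2$. On the span of the $e_i$, the inverse of $B$ is a triangular matrix of ones and has norm at most $2N$. With $\mu=L/(8N)$, $\beta=4(\delta+10\eps/L)$ and $\kappa=5\eps/\beta\leqslant L/8$, define
\begin{align*}
\psi(x)&=1-\big(1-4\norm{x-x^*}^2/R^2\big)_+^2,\\
\chi(x,t)&=\frac\mu2\norm x^2+\frac\kappa2t^2-\frac{\kappa\beta^2}2\psi(x)\sin\frac t\beta,\\
f(x,t,y)&=\chi(x,t)+\frac L4\inner{y,Bx-ae_1}.
\end{align*}

First, we check that $f$ is admissible. We have $0\leqslant\psi\leqslant1$ and $\norm{\nabla\psi}\leqslant4/R$, and $\nabla\psi$ is $32/R^2$-Lipschitz. Put $\omega=\kappa\beta^2/R^2$. The bound on $N$ says that $\mu\geqslant24\omega$. The gradient of $\chi$ is Lipschitz, and almost everywhere
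\[
\norm{\nabla^2_{xx}\chi-\mu I}\leqslant16\omega,\qquad\frac\kappa2\leqslant\partial^2_{t}\chi\leqslant\frac{3\kappa}2,\qquad\norm{\nabla_x\partial_t\chi}^2\leqslant4\kappa\omega .
\]
The Schur complement is at least $(\mu-16\omega-8\omega)I\succeq0$, so $\chi$ is convex. The norm of its Hessian is then at most the sum of the norms of the diagonal blocks, which is at most $\frac53\mu+\frac32\kappa<L/2$. Hence $\nabla f$ is $L$-Lipschitz. Let $y^*$ be the vector in the span of the $e_i$ with $\frac L4B^{\mathrm T}y^*=-\mu x^*$. Then $(x^*,0,y^*)$ is a saddle point, and $\norm{y^*}^2\leqslant\norm{x^*}^2=R^2/2$.

Next, let $(x^k,t^k,y^k)$, $k\leqslant N+1$, be the queries followed by the output. Once the $k$th point is known, choose $e_k$ orthogonal to the earlier $e_i$ and to $x^j,y^j$ for $j\leqslant k$. Choose the remaining $e_i$ orthogonal to all $x^j$ and $y^j$. The dimension allows these choices. Each $x^k$ is orthogonal to $e_{N+1},\dots,e_{2N}$, so $\norm{x^k-x^*}\geqslant R/2$, $\psi(x^k)=1$ and $\nabla\psi(x^k)=0$. The $k$th answer thus depends only on $e_1,\dots,e_k$, and the construction is consistent.

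Finally, at the output we have $\partial_tf=\kappa t-\frac{\kappa\beta}2\cos(t/\beta)$, which is increasing in $t$. If $t\leqslant\delta$, then $t\leqslant\beta/4$, and
\[
\partial_tf\leqslant\kappa\beta\Big(\frac14-\frac12\cos\frac14\Big)<-\frac{\kappa\beta}5=-\eps .\qedhere
\]
\end{proof}

This bound has the right order for $\eps\leqslant LR$ and $\delta\leqslant R$. To see this, apply \eqref{eq:tau} and \eqref{eq:tau2} with $\rho=0$, $s=1/(2L)$, $\nu=L$, $\vartheta=1/2$ and the tolerances $(\eps/2,\ \delta+\eps/(2L))$. Then move the output towards $C$ by at most $\eps/(2L)$.

\section{Conclusion and Further Discussion}
The symplectic method accepts Tseng's projection with no loss in its residual bound or its weak convergence. Any guaranteed rate of approach to $C$, however, slows the residual. For monotone problems the best guaranteed product of the two errors after $N$ resolvent calls is asymptotically $LR^2/(2N)$. Tseng's original method attains this order at the balanced point $\eps\asymp L\delta$. Algorithm \ref{al:penalty} attains the whole curve at its last iterate, with the optimal constant.

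Some questions remain. The exact constant in Corollary \ref{cor:exact} counts resolvent calls, and its proof uses the assumption of \cite{yz24} that only the sum $F+G$ is comonotone. When evaluations of $F$ are counted, or when $\rho<0$, we have determined only the order. Our upper bounds require $\rho>-\frac1{2L}$, whereas double-loop methods reach $\rho>-\frac1L$ when $C=\hh$ \cite{alacaoglu24}. Finally, Theorem \ref{thm:saddle} is proved only for deterministic methods.

\end{document}
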